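# ON PROPER EFFICIENCY IN NONCONVEX VECTOR FRACTIONAL CONTINUOUS-TIME PROGRAMMING: EXACT LOCAL TRADE-OFFS AND ALMOST EVERYWHERE UNIQUE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simultaneous minimization of $k\ge2$ ratios of integral functionals, with nonnegative numerators and positive denominators, under pointwise inequality constraints. The data are Carathéodory functions, bounded on bounded sets. Without convexity or a constraint qualification, we express the best local Geoffrion constant of each criterion by an attained min–max formula over the weights of a pointwise minimum principle. This characterizes proper efficiency even when the denominators are unbounded. In the same generality, every efficient value outside a set of $(k-1)$-dimensional Hausdorff measure zero is properly efficient and has a unique normalized weight, which is strictly positive. For $k=2$ at most four efficient values are improper, and four can occur. For $k\ge3$ the improper values can have Hausdorff dimension $k-1$. For convex–concave ratios and convex constraints, with Slater's condition on the nonaffine constraints, these results become saddle-point theorems with measurable multipliers. The multipliers can be taken bounded if the Slater margin is uniform and the exempted affine constraints have constant gradients. This sharpens and corrects recent theorems of Jović. We also prove qualification-free duality theorems for properly efficient values and for the trade-off constants.

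2020 *Mathematics Subject Classification:* 90C29, 90C32, 90C46, 49K27, 49N15.

*Key words and phrases:* continuous-time programming, fractional programming, proper efficiency, saddle points, duality.

## 1. Introduction

In vector fractional continuous-time programming, several quotients of integrals are minimized together, under constraints imposed at almost every instant. Optimality conditions and dual problems for such models go back to Zalmai [1, 2]. The work closest to ours is that of Jović [3], who treats convex numerators, concave denominators and convex constraints in $L_\infty$. His main theorem states that a properly efficient solution is part of a saddle point with positive weights and a bounded multiplier. It assumes Slater's condition (SQ) and a regularity condition (RC) taken from [4]. He also states a converse and a strong duality theorem. For smooth scalar problems, asymptotic Karush–Kuhn–Tucker conditions and the associated constraint qualification were recently obtained in [5, 6].

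For convex criteria, Geoffrion [7] characterized proper efficiency by positive weights. Ratios are usually reduced to this case by Dinkelbach's transformation [8], as in [3, 9]. That transformation does not always preserve properness. Choo [10] proved that efficient solutions of linear fractional problems over bounded polyhedra are proper. This fails over unbounded polyhedra, for which Huong, Yao and Yen [11, 12] give sufficient conditions for properness and for improperness.

For convex sets and functions, the size of the set of points with several normals is known [13, 14]. Klemenc and Scagliotti [15] show that almost every weight in a weighted sum selects at most one value. These results do not describe the Pareto fronts of fractional problems, which need not be convex.

### 1.1. Motivation

A saddle point is meant to certify that one performance index cannot be improved at a negligible cost to the others. The following affine model shows that positive weights do not give this guarantee.

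**Model (Two machining stations).** Two stations with unit base output share a power overhead of $3$ during $[0,1]$, and $z_1(\tau)$ is the part charged to the first. Two auxiliary processes, run at intensities $z_2(\tau)$ and $z_3(\tau)$, add output and consume energy at both stations. Minimizing the two specific energies gives

$$
\text{(G)}\qquad \min\left(\frac{\int_0^1(z_1+\tau z_2+2z_3)\,d\tau}{\int_0^1(1+\tau z_2+z_3)\,d\tau},\ \frac{\int_0^1(3-z_1+2z_2+\tau z_3)\,d\tau}{\int_0^1(1+z_2+\tau z_3)\,d\tau}\right)
$$

subject to $0\le z_1\le3$, $z_2\ge0$, $z_3\ge0$ a.e. We show in Section 3 that the schedule $(1,0,0)$ is part of a saddle point with equal weights, although its trade-offs are unbounded. If the intensities are capped at $4$, the same saddle point persists and the local trade-off constant of the first index becomes $2$. An exact criterion must therefore involve the denominators at other schedules.

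**Our contribution.** Under the standing assumptions of Section 2, which include no convexity and no constraint qualification, we prove two main results.

- Theorem 3.1 computes the best local trade-off constants exactly. It yields a necessary and sufficient condition for proper efficiency (Theorem 3.2).
- Theorem 3.3 shows that properness, which is a hypothesis in [3], holds automatically at almost every efficient value, and that the weight is then unique. Examples show that the bounds on the number and dimension of improper values are sharp.

For the convex model of [3], Theorem 3.4 turns both results into saddle-point theorems. It does not use (RC), and it needs Slater's condition only for the nonaffine constraints.

Three statements of [3] need correction. Conditions (SQ) and (RC) do not give a bounded multiplier (Example 3.3), so we assert boundedness only under a uniform Slater condition. The converse [3, Theorem 3.3] fails for (G). The dual of [3, Theorem 4.2] can have a gap (Example 4.1). Our proofs use none of these statements.

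Several tools are borrowed. The use of Lyapunov's theorem [16] in place of convexity is classical; see [17]. Treating one inequality system per criterion is Geoffrion's device [7]. The covering argument in Theorem 3.3 adapts the one for singular points of convex functions [13, 14]. The new ingredient is the role of the limiting denominators in Lemma 3.1 and inequality (3.6).

Section 2 fixes the setting, Section 3 contains the optimality conditions, and Section 4 treats duality.

## 2. Preliminaries

Let $\Delta=[0,T]$, $J=\{1,\dots,k\}$ with $k\ge2$, and $I=\{1,\dots,m\}$. For vectors, $p\leqq q$ and $p<q$ are understood in every component, and $p$ *dominates* $q$ if $p\leqq q$ and $p\ne q$. A prime denotes transposition and $\circ$ the componentwise product. We write $e=(1,\dots,1)'$, $e_i$ for the unit vectors, and

$$
\Sigma=\{\lambda\in\mathbb R^k:\lambda\geqq0,\ \lambda'e=1\},\qquad \Lambda^+=\{\lambda\in\Sigma:\lambda>0\}.
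$$

The $s$-dimensional Hausdorff measure is $\mathcal H^s$. A set is *countably $s$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^s$.

The functions $f,g:\Delta\times\mathbb R^n\to\mathbb R^k$ and $h:\Delta\times\mathbb R^n\to\mathbb R^m$ are Lebesgue measurable in $\tau$ and continuous in $\xi\in\mathbb R^n$. They are bounded on bounded sets of $\xi$, uniformly for a.e. $\tau$. Put

$$
Z(\tau)=\{\xi:h(\tau,\xi)\leqq0\},\qquad \Omega_P=\{z\in L_\infty(\Delta;\mathbb R^n):z(\tau)\in Z(\tau)\text{ a.e.}\},
$$

$$
F(z)=\int_\Delta f(\tau,z(\tau))\,d\tau,\qquad G(z)=\int_\Delta g(\tau,z(\tau))\,d\tau .
$$

We assume that $\Omega_P\neq\emptyset$ and that $F\geqq0$ and $G>0$ on $\Omega_P$. These are the standing assumptions of [3] with convexity and concavity removed. The problem is

$$
\text{(VFCTP)}\qquad \min_{z\in\Omega_P}\ r(z):=\left(\frac{F_1(z)}{G_1(z)},\dots,\frac{F_k(z)}{G_k(z)}\right).
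$$

For $w\in r(\Omega_P)$ and $\varepsilon>0$, let

$$
X(z)=F(z)-w\circ G(z),\quad \rho_w(z)=\max_{j\in J}\,(r_j(z)-w_j),\quad \Omega_\varepsilon(w)=\{z\in\Omega_P:\rho_w(z)\le\varepsilon\}.
$$

The dependence of $X$ on $w$ is suppressed.

**Definition 2.1.** A trajectory $\hat z\in\Omega_P$ and its value $w=r(\hat z)$ are *efficient* if no element of $r(\Omega_P)$ dominates $w$. In that case $\rho_w\ge0$ on $\Omega_P$. The set of efficient values is denoted by $E$. An efficient $\hat z$ and its value are *properly efficient* [7] if, for some $M>0$,

$$
w_i-r_i(z)\le M\rho_w(z) \tag{2.1}
$$

for all $i\in J$ and $z\in\Omega_P$. Otherwise they are *improper*.

**Definition 2.2.** For $w\in E$ and $i\in J$, the *local trade-off constant* $M_i(w)\in[0,\infty]$ is the infimum of those $M\ge0$ for which (2.1) holds on $\Omega_\varepsilon(w)$ for some $\varepsilon>0$.

Outside $\Omega_\varepsilon(w)$ we have $w_i-r_i(z)\le w_i\le(w_i/\varepsilon)\rho_w(z)$. Hence $w\in E$ is properly efficient if and only if all $M_i(w)$ are finite.

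**Definition 2.3.** The set of *weights* of $w\in r(\Omega_P)$ is

$$
\Lambda(w)=\{\lambda\in\Sigma:\lambda'X(z)\ge0\text{ for all }z\in\Omega_P\}.
$$

A value with a weight in $\Lambda^+$ is efficient, since a dominating $r(z)$ would give $\lambda'X(z)<0$. We shall use two classical facts.

**Lemma 2.1.** *For $z,u\in\Omega_P$ and $a,b>0$ there is $\zeta\in\Omega_P$, written $az\oplus bu$, with*

$$
(a+b)(F,G)(\zeta)=a(F,G)(z)+b(F,G)(u).
$$

*Proof.* By Lyapunov's theorem [16], a nonatomic measure with values in a finite-dimensional space has convex range. Hence there is a measurable $A\subset\Delta$ carrying the fraction $a/(a+b)$ of each of the $4k$ integrals that define $(F,G)(z)$ and $(F,G)(u)$. Let $\zeta=z$ on $A$ and $\zeta=u$ elsewhere. □

Thus $(F,G)(\Omega_P)$ and $X(\Omega_P)$ are convex, and

$$
r_j(az\oplus bu)-w_j=\frac{aX_j(z)+bX_j(u)}{aG_j(z)+bG_j(u)},\qquad j\in J. \tag{2.2}
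$$

In particular, $\Omega_\varepsilon(w)$ is stable under $\oplus$.

The second fact is the interchange theorem [18, Theorem 14.60], applied to the decomposable space $L_\infty$. For $a,b\in\mathbb R^k$ it gives

$$
D(a,b):=\int_\Delta\inf_{\xi\in Z(\tau)}\big(a'f(\tau,\xi)-b'g(\tau,\xi)\big)\,d\tau=\inf_{z\in\Omega_P}\big(a'F(z)-b'G(z)\big). \tag{2.3}
$$

Moreover, a feasible trajectory attains the last infimum exactly when it attains the inner one a.e. Put

$$
\phi_\lambda(\tau,\xi)=\lambda'\big(f(\tau,\xi)-w\circ g(\tau,\xi)\big).
$$

If $w=r(\hat z)$, then $X(\hat z)=0$. So $\lambda\in\Sigma$ is a weight of $w$ if and only if the *minimum principle*

$$
\phi_\lambda(\tau,\hat z(\tau))=\min_{\xi\in Z(\tau)}\phi_\lambda(\tau,\xi)\quad\text{a.e. in }\Delta \tag{2.4}
$$

holds.

The following two conditions are needed only for the saddle-point results of Subsection 3.1.

**Constraint qualification 1 (MSQ).** There is a partition $I=I_A\cup I_N$ such that $h_l(\tau,\xi)=\langle p_l(\tau),\xi\rangle+q_l(\tau)$ for $l\in I_A$, and there is $s\in\Omega_P$ with $h_l(\tau,s(\tau))<0$ a.e. for $l\in I_N$.

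**Constraint qualification 2 (USQ).** Condition (MSQ) holds, the vectors $p_l$, $l\in I_A$, do not depend on $\tau$, and $h_l(\tau,s(\tau))\le-\delta$ a.e. for all $l\in I_N$ and some $\delta>0$.

Either index set may be empty. Condition (SQ) of [3] is (MSQ) with $I_A=\emptyset$.

## 3. Optimality conditions

For $w\in r(\Omega_P)$, $\lambda\in\Sigma$ and $i\in J$, define

$$
\kappa_i(w,\lambda)=\lim_{\varepsilon\downarrow0}\ \sup_{z\in\Omega_\varepsilon(w)}\frac{\lambda'G(z)}{\lambda_iG_i(z)}\in[1,\infty],
$$

with $\kappa_i(w,\lambda)=\infty$ when $\lambda_i=0$.

Let $B_i(w)$ be the set of vectors $y\geqq0$ with $y_i>0$ that have the following property: for every $\varepsilon>0$, some $u\in\Omega_\varepsilon(w)$ satisfies

$$
G(u)/G_i(u)\geqq y/y_i. \tag{3.1}
$$

We first convert a bound on the trade-offs between ratios into the inconsistency of a system that is linear in $(X(z),y)$.

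**Lemma 3.1.** *Let $w=r(\hat z)\in E$. The set $B_i(w)$ contains $G(\hat z)$ and is closed under addition and under multiplication by positive numbers. If $M_i(w)<\infty$, then no pair $(z,y)\in\Omega_P\times B_i(w)$ satisfies*

$$
X_i(z)<-M_i(w)\,y_i,\qquad X_j(z)<y_j\quad(j\ne i). \tag{3.2}
$$

*Proof.* Taking $u=\hat z$ shows that $G(\hat z)\in B_i(w)$, and (3.1) is invariant under scaling of $y$. Let $u,\tilde u\in\Omega_\varepsilon(w)$ satisfy (3.1) for $y,\tilde y$, respectively. Put $a=y_i/G_i(u)$ and $b=\tilde y_i/G_i(\tilde u)$. Then $aG(u)+bG(\tilde u)\geqq y+\tilde y$, with equality in component $i$. Hence $au\oplus b\tilde u\in\Omega_\varepsilon(w)$ satisfies (3.1) for $y+\tilde y$.

Suppose that $(z,y)$ solves (3.2), and fix $M$ with $M_i(w)<M<-X_i(z)/y_i$. For $t>0$ choose $u_t\in\Omega_{t^2}(w)$ satisfying (3.1). Put $b_t=y_i/G_i(u_t)$ and $c=b_tG(u_t)$. Then

$$
c>0,\qquad c\geqq y,\qquad c_i=y_i,\qquad b_tX(u_t)\leqq t^2c .
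$$

Let $\zeta_t=tz\oplus b_tu_t$. By (2.2) and (3.2),

$$
r_j(\zeta_t)-w_j\le\frac{(t+t^2)c_j}{tG_j(z)+c_j}\le t+t^2\quad(j\ne i),\qquad
w_i-r_i(\zeta_t)\ge\frac{-tX_i(z)-t^2y_i}{tG_i(z)+y_i}.
$$

For small $t$ the last quotient is positive, so $\rho_w(\zeta_t)\le t+t^2$. Since $M>M_i(w)$, it follows for small $t$ that

$$
\frac{-tX_i(z)-t^2y_i}{tG_i(z)+y_i}\le M(t+t^2).
$$

Dividing by $t$ and letting $t\downarrow0$ gives $-X_i(z)/y_i\le M$, contrary to the choice of $M$. □

**Theorem 3.1 (Exact trade-off formula).** *For every $w\in E$, the set $\Lambda(w)$ is nonempty and*

$$
1+M_i(w)=\min_{\lambda\in\Lambda(w)}\kappa_i(w,\lambda),\qquad i\in J, \tag{3.3}
$$

*where both sides may be infinite.*

*Proof.* Let $w=r(\hat z)$.

*Step 0 (Existence of a weight).* The convex set $X(\Omega_P)$ does not meet $\{x:x<0\}$. A separating hyperplane gives an element of $\Lambda(w)$.

*Step 1 (Every weight bounds the trade-off).* Let $\lambda\in\Lambda(w)$ and $\kappa_i(w,\lambda)<K<\infty$. For small $\varepsilon$ and $z\in\Omega_\varepsilon(w)$, the inequality $\lambda'X(z)\ge0$ gives

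$$
\lambda_iG_i(z)\big(w_i-r_i(z)\big)\le\sum_{j\ne i}\lambda_jG_j(z)\,\rho_w(z)\le(K-1)\lambda_iG_i(z)\,\rho_w(z).
$$

Hence $1+M_i(w)\le\kappa_i(w,\lambda)$ for every weight. This proves (3.3) when $M_i(w)=\infty$.

*Step 2 (Separation).* Let $M=M_i(w)<\infty$. By Lemma 3.1, the set

$$
O=\{x\in\mathbb R^k:\ x_i<-My_i\text{ and }x_j<y_j\ (j\ne i)\text{ for some }y\in B_i(w)\}
$$

is nonempty, convex, invariant under positive scaling, and disjoint from $X(\Omega_P)$. So there is $\lambda\ne0$ with

$$
\lambda'x\le0\le\lambda'X(z)\qquad(x\in O,\ z\in\Omega_P).
$$

Since $O-\mathbb R^k_+\subset O$, we have $\lambda\geqq0$. After normalization, $\lambda\in\Lambda(w)$. Letting $x_i\uparrow-My_i$ and $x_j\uparrow y_j$ for $j\neq i$, we obtain

$$
\lambda'y\le(1+M)\lambda_iy_i\qquad(y\in B_i(w)). \tag{3.4}
$$

The choice $y=G(\hat z)>0$ shows that $\lambda_i>0$.

*Step 3 (This weight is optimal).* Choose $u_\nu\in\Omega_P$ with $\rho_w(u_\nu)\to0$ and

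$$
\frac{\lambda'G(u_\nu)}{\lambda_iG_i(u_\nu)}\to\kappa_i(w,\lambda).
$$

Passing to a subsequence, assume that $G(u_\nu)/G_i(u_\nu)\to\bar y\in[0,\infty]^k$. For $0<\theta<1$ and $N>0$, put $y_i=1$ and $y_j=\theta\min\{\bar y_j,N\}$ for $j\ne i$. Then $u_\nu$ satisfies (3.1) for all large $\nu$, so $y\in B_i(w)$. Insert $y$ in (3.4), and let $\theta\uparrow1$ and $N\to\infty$. This gives

$$
\kappa_i(w,\lambda)=\frac1{\lambda_i}\sum_{j:\lambda_j>0}\lambda_j\bar y_j\le1+M .
$$

Together with Step 1, this proves (3.3). □

**Theorem 3.2 (Characterization of proper efficiency).** *Let $\hat z\in\Omega_P$ and $w=r(\hat z)$. Then $\hat z$ is properly efficient if and only if, for each $i\in J$, there is $\lambda^i\in\Sigma$ such that*

1. *the minimum principle (2.4) holds with $\lambda=\lambda^i$;*
2. *$\lambda^i_i>0$;*
3. *for some $\varepsilon>0$, the quotient $G_j/G_i$ is bounded on $\Omega_\varepsilon(w)$ whenever $\lambda^i_j>0$.*

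*In that case (2.4) also holds with some $\hat\lambda\in\Lambda^+$ satisfying*

$$
\frac{\hat\lambda_iG_i(\hat z)}{\hat\lambda'G(\hat z)}\ge\frac1{k+\sum_{j\in J}M_j(w)},\qquad i\in J. \tag{3.5}
$$

*Proof.* Conditions (1)–(3) say that $\lambda^i\in\Lambda(w)$ and $\kappa_i(w,\lambda^i)<\infty$. If they hold for every $i$, the mean of the $\lambda^i$ is a positive weight, so $w\in E$. Both implications now follow from Theorem 3.1.

For the last assertion, let $\lambda^j$ attain the minimum in (3.3) for the index $j$, and put

$$
\mu=\sum_{j\in J}\frac{1+M_j(w)}{(\lambda^j)'G(\hat z)}\,\lambda^j .
$$

Then $\mu'G(\hat z)=k+\sum_jM_j(w)$. Since $\hat z$ lies in every $\Omega_\varepsilon(w)$, the term $j=i$ alone gives $\mu_iG_i(\hat z)\ge1$. Take $\hat\lambda=\mu/(\mu'e)$. □

The $k$ weights may all have to be different. If $f_j=g_j=1+\xi_j$ and $Z(\tau)=\mathbb R^k_+$, then every feasible trajectory is properly efficient, and condition (3) forces $\lambda^i=e_i$.

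We now show that such behavior is exceptional. For $w\in E$, let $Y(w)\subset\Sigma$ be the set of limits of $G(z_\nu)/e'G(z_\nu)$ along feasible sequences with $\rho_w(z_\nu)\to0$. Put

$$
d(w)=\dim\operatorname{span}\{\lambda\circ y:\lambda\in\Lambda(w),\ y\in Y(w)\},\qquad E_d=\{w\in E:d(w)\ge d\}.
$$

If $w=r(\hat z)$, then $Y(w)$ contains the positive vector $\hat y=G(\hat z)/e'G(\hat z)$. Hence $d(w)\ge1+\dim\Lambda(w)$, and $E_1=E$.

**Definition 3.1.** A value $w\in E$ is *regular* if $\Lambda(w)$ consists of one strictly positive vector and $Y(w)$ consists of one vector.

**Theorem 3.3 (Properness and uniqueness almost everywhere).**

1. *If $w=r(\hat z)$ is regular with weight $\lambda$, then $\hat z$ is properly efficient and*
$$M_i(w)=\sum_{j\ne i}\frac{\lambda_jG_j(\hat z)}{\lambda_iG_i(\hat z)},\qquad i\in J.$$
2. *For $1\le d\le k$, the set $E_d$ is countably $(k-d)$-rectifiable. The set $E_2$ contains every efficient value with more than one weight, and every improper value with a positive weight.*
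3. *The efficient values that are not regular form a set of $\mathcal H^{k-1}$-measure zero.*
4. *If $k=2$, at most four efficient values are improper.*

*Proof.* *Step 1 (Regular values).* If $Y(w)=\{\hat y\}$, compactness of $\Sigma$ shows that $G(z)/e'G(z)\to\hat y$ uniformly on $\Omega_\varepsilon(w)$ as $\varepsilon\downarrow0$. So $\kappa_i(w,\lambda)=\lambda'\hat y/(\lambda_i\hat y_i)$, and Theorem 3.1 gives (1).

Now let $d(w)=1$. Then $\Lambda(w)$ is a singleton $\{\lambda\}$. If $\lambda>0$, every $y\in Y(w)$ is proportional to $\hat y$, hence equal to it, and $w$ is regular. This proves the second sentence of (2). It also shows that every nonregular value lies in $E_2$ or in one of the sets

$$
S_j=\{w\in E:\lambda_j=0\text{ for some }\lambda\in\Lambda(w)\},\qquad j\in J.
$$

*Step 2 (An inequality between two efficient values).* We claim that

$$
(\lambda\circ\tilde y)'(\tilde w-w)\ge0\qquad\text{for }w,\tilde w\in E,\ \lambda\in\Lambda(w),\ \tilde y\in Y(\tilde w). \tag{3.6}
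$$

Indeed, let $z_\nu$ be a sequence defining $\tilde y$. Then

$$
0\le\sum_j\lambda_jG_j(z_\nu)\big(r_j(z_\nu)-w_j\big)\le\sum_j\lambda_jG_j(z_\nu)\big(\tilde w_j-w_j+\rho_{\tilde w}(z_\nu)\big).
$$

Divide by $e'G(z_\nu)$ and pass to the limit.

*Step 3 (Rectifiability).* Let $\mathcal T$ be the set of tuples $\pi=((\lambda^a,y^a))_{a=1}^d\in(\Sigma\times\Sigma)^d$ for which the vectors $p^a=\lambda^a\circ y^a$ are linearly independent. Fix $\pi\in\mathcal T$, and let $P$ be the orthogonal projection onto the span of the $p^a$. Choose $c>0$ with

$$
\max_a|\langle p^a,x\rangle|\ge2c\|Px\|\qquad(x\in\mathbb R^k).
$$

Choose relatively open neighborhoods $U_a$ of $\lambda^a$ and $W_a$ of $y^a$ in $\Sigma$ such that $\|\lambda\circ y-p^a\|\le c$ on $U_a\times W_a$. Let $E_\pi$ consist of those $w\in E$ for which $\Lambda(w)$ meets every $U_a$ and $Y(w)$ meets every $W_a$. Countably many of the products $\prod_a(U_a\times W_a)$ cover $\mathcal T$, so countably many sets $E_\pi$ cover $E_d$.

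Let $w,\tilde w\in E_\pi$ and $x=\tilde w-w$. Applying (3.6) in both orders gives $|\langle p^a,x\rangle|\le c\|x\|$ for all $a$. Hence $\|Px\|\le\|x\|/2$, and so $\|x\|\le2\|x-Px\|$. The orthogonal projection of $E_\pi$ into the $(k-d)$-dimensional space $\ker P$ is therefore injective with a Lipschitz inverse. This completes the proof of (2).

*Step 4 (Vanishing weights).* Since $\mathcal H^{k-1}(E_2)=0$, assertion (3) follows once each $S_j$ is shown to be null. By symmetry take $j=k$. Let $\bar e=(1,\dots,1)'\in\mathbb R^{k-1}$ and $H=\bar e^\perp$. Write points of $S_k$ as $w=(a+\gamma\bar e,w_k)$, with $a\in H$ and $\gamma\in\mathbb R$.

If $w\in S_k$, no feasible value is strictly smaller than $w$ in all of the first $k-1$ components. For two points of $S_k$ this forces $|\gamma-\tilde\gamma|\le\|a-\tilde a\|$. Thus $\gamma$ is a Lipschitz function of $a$, which we extend to a Lipschitz function on $H$. The Lipschitz map

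$$
\Phi:H\times\mathbb R\to\mathbb R^k,\qquad\Phi(a,t)=(a+\gamma(a)\bar e,\,t),
$$

satisfies $S_k\subset\Phi(\Phi^{-1}(E))$. No efficient value dominates another, so $\Phi^{-1}(E)$ meets each line $\{a\}\times\mathbb R$ at most once.

To apply Fubini's theorem we check measurability. Each set $\{z\in\Omega_P:\|z\|_\infty\le N\}$ is closed in $L_1$, and $r$ is $L_1$-continuous on it by dominated convergence. Hence $R=r(\Omega_P)$ is an analytic set, and so is $R_+=R+(\mathbb R^k_+\setminus\{0\})$. Since $E=R\setminus R_+$, the set $\Phi^{-1}(E)$ is a difference of analytic sets, and thus Lebesgue measurable. It is therefore null in the $(k-1)$-dimensional space $H\times\mathbb R$. Its Lipschitz image is $\mathcal H^{k-1}$-null, which proves (3).

*Step 5 (Two criteria).* Let $k=2$. A value in $S_1$ minimizes $r_2$, so $S_1$ has at most one element. The same holds for $S_2$. On $E^\circ=E\setminus(S_1\cup S_2)$ all weights are positive.

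Suppose that $w\in E^\circ$ and $M_1(w)=\infty$. By Theorem 3.1, $G_2/G_1$ is unbounded on every $\Omega_\varepsilon(w)$, so $(0,1)\in Y(w)$. Apply (3.6) to this vector and to a weight of any $\tilde w\in E^\circ$. It gives $w_2\ge\tilde w_2$. Thus $w$ has the largest second component in $E^\circ$, which determines it uniquely. Likewise, at most one value in $E^\circ$ has $M_2=\infty$. This proves (4). □

Assertion (3) has content only when $\mathcal H^{k-1}(E)>0$, whereas Theorems 3.1 and 3.2 apply at every efficient value. For $k\ge3$, "measure zero" cannot be improved to a smaller dimension.

**Example 3.1.** Let $k\ge3$, $n=k-2$, $\Delta=[0,1]$, $Z(\tau)=[0,1]^n$ and $g\equiv e$. Take a continuous $\psi\ge0$ whose graph over $[0,1]$ has Hausdorff dimension $2$ [19], and put

$$
f(\xi)=\Big(\xi_1,\dots,\xi_n,\ \sum_{j=1}^n(\xi_j-2)^2,\ \psi(\xi_1)\Big).
$$

For $c\in[0,1]^n$, the function $f_{k-1}+\sum_{j\le n}(4-2c_j)f_j$ differs from $\|\xi-c\|^2$ by a constant. Its integral is minimized only by $z\equiv c$. Hence $f(c)$ is efficient and has a weight with $\lambda_k=0$. If $f(c)$ is properly efficient, it also has a positive weight, so it lies in $E_2$, a set of dimension at most $k-2$.

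Up to the order of coordinates, $f([0,1]^n)$ projects onto the product of the graph of $\psi$ with $[0,1]^{k-3}$, which has dimension $k-1$. Since $E=E_1$ has dimension at most $k-1$, the improper values have dimension exactly $k-1$.

The fronts covered by Theorem 3.3 can be rougher than graphs of differences of convex functions.

**Example 3.2.** The function $\psi(t)=\sum_{\nu\ge0}2^{-\nu}\cos(2^\nu t)$ is nowhere differentiable [20]. It is $\frac12$-Hölder and satisfies $|\psi(t+\delta)+\psi(t-\delta)-2\psi(t)|\le C|\delta|$ [21]. For distinct $s,t\in[0,1]$, let $\bar\psi$ and $\sigma(s,t)$ be the means of $\psi$ and $\exp\psi$ between $s$ and $t$.

By the second-difference bound, both $\bar\psi$ and $\frac12(\psi(s)+\psi(t))$ are within $O(|t-s|)$ of $\psi(\frac{s+t}2)$. By the Hölder bound and Taylor's formula, $\sigma(s,t)\exp(-\bar\psi)=1+O(|t-s|)$. Hence, for some constant $A$,

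$$
\big|\log\sigma(s,t)-\tfrac12(\psi(s)+\psi(t))\big|\le A|t-s|.
$$

Let $\Delta=Z(\tau)=[0,1]$, $\varphi(t)=\int_t^1\exp\psi$, and

$$
f_1=\xi,\qquad g_1=1,\qquad g_2=\exp\big(-\tfrac12\psi(\xi)-A\xi\big),\qquad f_2=\varphi(\xi)g_2 .
$$

Take $w=(s,\varphi(s))$ and $\lambda$ proportional to $(\exp(\frac12\psi(s)-As),1)$. For $\xi\in[0,1]\setminus\{s\}$,

$$
\phi_\lambda(\tau,\xi)=\lambda_2\,g_2(\xi)\,(\xi-s)\Big[\exp\big(\tfrac12(\psi(s)+\psi(\xi))+A(\xi-s)\big)-\sigma(s,\xi)\Big]\ge0 .
$$

On $\Omega_P$ the denominators lie between positive constants. By Theorem 3.2, the whole graph of $\varphi$ over $[0,1]$ is properly efficient. Yet the derivative of $\varphi$ is nowhere differentiable.

### 3.1. Saddle-point conditions under mixed affine structure

Let $V_0$ be the set of measurable functions $v:\Delta\to\mathbb R^m_+$, and let $V=V_0\cap L_\infty(\Delta;\mathbb R^m)$. We call (VFCTP) *convex* if all $f_j(\tau,\cdot)$, $-g_j(\tau,\cdot)$ and $h_l(\tau,\cdot)$ are convex for a.e. $\tau$.

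**Definition 3.2.** A triple $(\hat z,\lambda,\hat v)\in\Omega_P\times\Sigma\times V_0$ is a *saddle point* if, with $w=r(\hat z)$ and for a.e. $\tau$,

$$
\phi_\lambda(\tau,\xi)+\hat v(\tau)'h(\tau,\xi)\ge\phi_\lambda(\tau,\hat z(\tau))\qquad\text{for all }\xi\in\mathbb R^n. \tag{3.7}
$$

Taking $\xi=\hat z(\tau)$ gives $\hat v(\tau)'h(\tau,\hat z(\tau))=0$ a.e. Let $\mathcal L_w(z,\lambda,v)=\lambda'X(z)+\int_\Delta v(\tau)'h(\tau,z(\tau))\,d\tau$. Integration gives

$$
\mathcal L_w(\hat z,\lambda,v)\le\mathcal L_w(\hat z,\lambda,\hat v)=0\le\mathcal L_w(z,\lambda,\hat v)\qquad(z\in L_\infty,\ v\in V),
$$

where the last term may be $+\infty$. For $\hat v\in V$ these inequalities conversely imply (3.7), by the interchange theorem. Thus, when $\lambda\in\Lambda^+$ and $\hat v\in V$, we recover the Karush–Kuhn–Tucker saddle points of [3].

The passage from weights to multipliers uses standard convex analysis.

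**Lemma 3.2.** *Let (VFCTP) be convex, let (MSQ) hold, and let $\hat z\in\Omega_P$ and $w=r(\hat z)$. A vector $\lambda\in\Sigma$ is a weight of $w$ if and only if $(\hat z,\lambda,\hat v)$ is a saddle point for some $\hat v\in V_0$. Every such multiplier satisfies*

$$
\sum_{l\in I_N}\hat v_l(\tau)\,|h_l(\tau,s(\tau))|\le\phi_\lambda(\tau,s(\tau))-\phi_\lambda(\tau,\hat z(\tau))\quad\text{a.e.} \tag{3.8}
$$

*Under (USQ) one can take $\hat v\in V$.*

*Proof.* Inequality (3.7) implies (2.4), and with $\xi=s(\tau)$ it implies (3.8), because $\hat v(\tau)'h(\tau,s(\tau))$ is a sum of nonpositive terms.

Conversely, let $\lambda\in\Lambda(w)$. Since $w\geqq0$, the function $\phi_\lambda(\tau,\cdot)$ is convex. A convex program with finite data on $\mathbb R^n$ and finite optimal value has a Kuhn–Tucker vector if some feasible point satisfies its nonaffine constraints strictly [22, Theorem 28.2]. By (2.4), the closed convex set $N(\tau)$ of vectors in $\mathbb R^m_+$ satisfying (3.7) is therefore nonempty for a.e. $\tau$. It suffices to test (3.7) at rational $\xi$, so $N$ has a measurable graph. Its element of least norm, $\hat v(\tau)$, is then measurable [18, 14.8 and 14.17].

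Assume (USQ). By (3.8), the components $\hat v_l$, $l\in I_N$, are essentially bounded. The convex functions $\chi_\tau=\phi_\lambda(\tau,\cdot)+\sum_{l\in I_N}\hat v_l(\tau)h_l(\tau,\cdot)$ are then uniformly bounded on the ball of radius $\|\hat z\|_\infty+1$. So their subgradients at $\hat z(\tau)$ have norm at most a constant $L$. By (3.7) and complementarity, $p=\sum_{l\in I_A}\hat v_l(\tau)p_l$ lies in $-\partial\chi_\tau(\hat z(\tau))$. Hence $\|p\|\le L$.

By Carathéodory's theorem, $p$ is a nonnegative combination of linearly independent vectors $p_l$ with $\hat v_l(\tau)>0$. There are finitely many linearly independent subfamilies, so the new coefficients are bounded independently of $\tau$. All constraints involved are active at $\hat z(\tau)$. Consequently, both the old and the new combination of the affine constraints equal $\langle p,\xi-\hat z(\tau)\rangle$. Thus $N(\tau)$ contains a vector whose norm is bounded independently of $\tau$, and so $\hat v\in V$. □

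**Theorem 3.4.** *Let (VFCTP) be convex and let (MSQ) hold. Let $\hat z\in\Omega_P$ and $w=r(\hat z)$.*

1. *The trajectory $\hat z$ is properly efficient if and only if, for each $i\in J$, there is a saddle point $(\hat z,\lambda^i,v^i)$ with $\kappa_i(w,\lambda^i)<\infty$. The least possible value of $\kappa_i(w,\lambda^i)$ is then $1+M_i(w)$.*
2. *If $\hat z$ is properly efficient, there is a saddle point $(\hat z,\hat\lambda,\hat v)$ with $\hat\lambda\in\Lambda^+$ that satisfies (3.5) and (3.8).*
3. *If $w$ lies outside the countably $(k-2)$-rectifiable set $E_2$, a saddle point with a weight in $\Lambda^+$ implies that $\hat z$ is properly efficient.*
4. *For $\mathcal H^{k-1}$-almost every $w\in E$, the conclusion of (2) holds without assuming properness, and $\hat\lambda$ is unique.*

*Under (USQ), all multipliers can be taken in $V$.*

*Proof.* By Lemma 3.2, the weights that occur in saddle points at $\hat z$ are exactly the elements of $\Lambda(w)$, and under (USQ) each admits a bounded multiplier. Assertions (1) and (2) follow from Theorems 3.1 and 3.2. Assertions (3) and (4) follow from Theorem 3.3. □

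Convexity cannot be dropped here. For $f_1=f_2=1-\xi^2$, $g\equiv e$ and the affine constraints $-1\le\xi\le1$, the left side of (3.7) is always unbounded below. The next example shows that (MSQ) does not suffice for bounded multipliers.

**Example 3.3.** Let $\Delta=[0,1]$, $f_1=f_2=1+\xi$, $g_1=g_2=1$ and $h=\xi^2-\tau^2$. The trajectory $\hat z(\tau)=-\tau$ minimizes both ratios, so it is properly efficient. Condition (SQ) holds with $s=0$.

Condition (RC) of [3] asks for a uniform direction of increase, at large $|\xi|$, of those functions that attain the maximum in a certain finite family. Here the family consists of $h$ and functions affine in $\xi$. For large $|\xi|$ only $h$ attains the maximum, and its derivative in the direction $\operatorname{sign}\xi$ is $2|\xi|$. So (RC) holds.

However, (3.7) forces $1-2\tau\hat v(\tau)=0$. The only multiplier is $\hat v(\tau)=1/(2\tau)$, which is not even integrable. Thus the boundedness asserted in [3, Theorem 3.1] fails. Estimate (3.8) gives the correct order, $\hat v(\tau)\le1/\tau$.

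**Solution of Model (G).** For $0\le t\le3$, the constant schedule $(t,0,0)$ has value $(t,3-t)$. For $w=(1,2)$ and $\lambda=(\frac12,\frac12)$ we find

$$
\phi_\lambda(\tau,\xi)=\tfrac12(1-\tau)\xi_3 .
$$

Assign the multiplier $\frac12(1-\tau)$ to the constraint $-\xi_3\le0$, and zero to the others. This gives a saddle point at $\hat z=(1,0,0)$ with positive weights and a bounded multiplier. In particular, $(1,2)\in E$. Also $(0,3)\in E$, because $r_1(z)=0$ forces $z=0$.

Now take $z_1=z_3=0$ and $z_2=\nu^3\mathbf 1_{[0,\nu^{-2}]}$. Then

$$
r(z)=\Big(\frac1{2\nu+1},\ \frac{3+2\nu}{1+\nu}\Big)\to(0,2)\qquad(\nu\to\infty).
$$

The limit dominates both $(1,2)$ and $(0,3)$, so (2.1) fails for both values. The substitution $(z_1,z_2,z_3)\mapsto(3-z_1,z_3,z_2)$ exchanges the two ratios. Hence

$$
(0,3),\quad(1,2),\quad(2,1),\quad(3,0)
$$

are four improper values. The bound in Theorem 3.3(4) is therefore attained, even with affine data. The saddle point at $\hat z$ is a counterexample to [3, Theorem 3.3].

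Finally, add the caps $z_2,z_3\le4$ and keep $w=(1,2)$. Varying $z_1$ shows that $\Lambda(w)=\{(\frac12,\frac12)\}$. On $\Omega_\varepsilon(w)$ we have $\int_0^1(1-\tau)z_3\,d\tau=X_1(z)+X_2(z)=O(\varepsilon)$. Since $0\le z_3\le4$, it follows that $\int_0^1z_3\,d\tau\to0$ uniformly as $\varepsilon\downarrow0$. Every feasible schedule $(1,z_2,0)$ has value $w$. Formula (3.3) therefore gives

$$
M_1(w)=\sup_{0\le z_2\le4}\frac{1+\int_0^1z_2\,d\tau}{1+\int_0^1\tau z_2\,d\tau}=2 .
$$

The last equality holds because $\int_0^1(1-2\tau)z_2\,d\tau\le1$, with equality for $z_2=4\cdot\mathbf 1_{[0,1/2]}$. The denominators at $\hat z$ alone would have predicted the value $1$.

## 4. Duality

We return to the standing assumptions, without convexity or a constraint qualification. The function $D$ in (2.3) is computed by finite-dimensional minimization followed by one integration. We use it in a dual of the usual parametric type (compare [1, 2]):

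$$
\text{(VD)}\qquad\max\ \eta\quad\text{subject to}\quad(\lambda,\eta)\in\Lambda^+\times\mathbb R^k,\quad D(\lambda,\lambda\circ\eta)\ge0 .
$$

**Theorem 4.1 (Weak duality).** *If $z\in\Omega_P$ and $(\lambda,\eta)$ is feasible for (VD), then $r(z)$ does not dominate $\eta$.*

*Proof.* Otherwise $\lambda'(F(z)-\eta\circ G(z))<0$, and (2.3) gives $D(\lambda,\lambda\circ\eta)<0$. □

**Theorem 4.2 (Strong duality).** *If $w$ is properly efficient, there is $\hat\lambda$ such that $(\hat\lambda,w)$ is an efficient solution of (VD). For $\mathcal H^{k-1}$-almost every $w\in E$ there is exactly one such $\hat\lambda$.*

*Proof.* By (2.3), the pair $(\lambda,w)$ is feasible exactly when $\lambda\in\Lambda(w)\cap\Lambda^+$. It is then efficient by Theorem 4.1. Apply Theorems 3.2 and 3.3. □

The trade-off constants are also optimal values of dual problems in finitely many variables. Proper efficiency can thus be certified by $2k$ evaluations of $D$.

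**Theorem 4.3 (Duality for the trade-offs).** *Let $w\in E$ and $i\in J$. Then $1+M_i(w)$ is the infimum of the numbers $K$ for which there exist $\varepsilon>0$ and $\lambda,\beta\in\mathbb R^k_+$ with $\lambda_i=1$ and*

$$
D(\lambda,\lambda\circ w)\ge0,\qquad D\big(\beta,\ \beta\circ(w+\varepsilon e)+\lambda-Ke_i\big)\ge0 . \tag{4.1}
$$

*The infimum of the empty set is $+\infty$.*

*Proof.* By (2.3), the first inequality says that $\lambda/(\lambda'e)\in\Lambda(w)$. The second says that

$$
KG_i(z)-\lambda'G(z)+\beta'\big(X(z)-\varepsilon G(z)\big)\ge0\qquad(z\in\Omega_P). \tag{4.2}
$$

On $\Omega_\varepsilon(w)$ the last term is nonpositive. Hence (4.1) implies $\kappa_i(w,\lambda/(\lambda'e))\le K$, and Theorem 3.1 gives $1+M_i(w)\le K$.

Conversely, let $K>1+M_i(w)$. Take a minimizer in (3.3) and rescale it so that $\lambda_i=1$. For some $\varepsilon>0$ we have $KG_i-\lambda'G\ge0$ on $\Omega_\varepsilon(w)$. The set

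$$
\big\{\big(KG_i(z)-\lambda'G(z),\ X(z)-\varepsilon G(z)\big):z\in\Omega_P\big\}\subset\mathbb R^{1+k}
$$

therefore misses the open negative orthant. It is convex by Lemma 2.1. So some nonzero $(\beta_0,\beta)\geqq0$ has nonnegative inner product with all of its points. Since $X(\hat z)-\varepsilon G(\hat z)<0$ whenever $r(\hat z)=w$, we have $\beta_0>0$. Dividing by $\beta_0$ gives (4.2). □

The dual of [3], which is built on a weighted sum of ratios, cannot replace (VD).

**Example 4.1.** Let $\Delta=[0,1]$, $f=(2\xi,\,2-2\xi)$, $g=(1+\xi,\,2-\xi)$ and $h=\xi^2-\xi$. The problem is convex, (USQ) holds with $s=\frac12$, and (RC) holds as in Example 3.3. For $\hat z=\frac12$ we have $w=(\frac23,\frac23)$, and $\lambda=(\frac12,\frac12)$ gives $\phi_\lambda\equiv0$. The denominators lie in $[1,2]$ on $\Omega_P$. Hence $\hat z$ is properly efficient, and $(\lambda,w)$ is an efficient solution of (VD).

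Every feasible point $(\lambda,\eta,v)$ of the dual in [3] satisfies $\lambda'\eta\le\lambda'r(z)$ for all $z\in\Omega_P$. The trajectories $0$ and $1$ have values $(0,1)$ and $(1,0)$. Therefore

$$
\lambda'\eta\le\min\{\lambda_1,\lambda_2\}\le\tfrac12<\tfrac23=\lambda'w .
$$

So $\eta=w$ is infeasible for that dual, contrary to [3, Theorem 4.2].

## 5. Conclusion

For Carathéodory data bounded on bounded sets, with nonnegative numerators and positive denominators, we have proved the following.

- The local Geoffrion constants are given exactly by (3.3) and by the dual problem of Theorem 4.3. This characterizes proper efficiency without convexity or a constraint qualification.
- Outside an $\mathcal H^{k-1}$-null set, efficient values are proper and have a unique weight, which is positive. The improper values number at most four when $k=2$, a bound that is attained, and can have dimension $k-1$ when $k\ge3$.
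- For convex problems, these results are saddle-point theorems, with measurable multipliers under (MSQ) and bounded multipliers under (USQ).

We do not claim that (USQ) is the weakest condition for bounded multipliers. Natural next questions concern Volterra-type constraints and infinitely many ratios, where Lemma 2.1 is no longer available.
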